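# Output Noise and Monotone Evolvability of Halfspaces under All Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolvability with quadratic loss, the best known algorithm that evolves halfspaces under every distribution without losing performance uses resources polynomial in the inverse margin $1/\gamma$. We show that whether this dependence is necessary is decided by whether a hypothesis may randomize its output.

(1) **Strictly monotone evolution with one coin.** If each evaluation may use one fair coin, halfspaces in $\mathbb R^d$ evolve to loss $\epsilon$ in time polynomial in $d$, $1/\epsilon$ and $\log(1/\gamma)$. This holds from every starting point and under every distribution, and the loss falls in each generation until the goal is reached. All halfspaces and decision lists on $\{0,1\}^n$ are covered. If computation time is not counted, the result extends to every class learnable from statistical queries.

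(2) **An exponential lower bound without the coin.** With deterministic outputs, monotone evolution of halfspaces needs $\gamma^{-\Omega(1)}$ resources in high dimension, and $2^{\Omega(n^{1/4})}$ resources on $\{0,1\}^n$. The bound holds at constant accuracy, for every representation class, and with neutral mutations allowed.

## 1 Introduction

The model of evolvability (Valiant, 2009) treats Darwinian evolution as a restricted form of learning. In each generation, a mutator that sees no data proposes variants of the current hypothesis, and one of them survives according to its empirical performance. With quadratic loss, this process can learn every class that is learnable from statistical queries (Kearns, 1998; Feldman, 2009), including halfspaces (Blum et al., 1998).

However, the general simulation relies on steps that make the hypothesis worse. An algorithm that avoids such steps from every starting point is called *monotone*. It can adapt to a new environment without first giving up what it has. Feldman (2012) proved that, for a fixed and known distribution, every class learnable from statistical queries evolves monotonically. He left the distribution-independent case open. The strongest result for that case covers halfspaces with margin $\gamma$ at a cost polynomial in $1/\gamma$ (Feldman, 2011). This cost is exponential for general halfspaces and for decision lists on the cube.

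Hypotheses in this literature are sometimes real-valued functions and sometimes possibly randomized ones (Feldman, 2011, Section 2.4). This work settles the problem for halfspaces under each convention, and the answers are opposite.

- With one fair coin per evaluation, halfspaces evolve strictly monotonically in time polynomial in $\log(1/\gamma)$ (Theorem 1). Apart from running time, the construction extends to all classes learnable from statistical queries (Theorem 2).
- With deterministic outputs, a power of $1/\gamma$ is necessary, even if the algorithm need only avoid falling below its initial performance (Theorem 3).

The first result shows that a hypothesis can learn about the input distribution through beneficial steps alone. We make its output variance the logarithmic score of a density model. Improving the model then lowers the loss. When no mutation improves the model, it supplies a feature that improves the mean prediction.

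The second result shows that unexpressed memory cannot replace this mechanism. A deterministic hypothesis may carry arbitrary hidden information and update it by neutral mutations, and the lower bound still applies.

Section 1.1 discusses earlier work. Section 2 defines the model and the algorithm, and Section 3 states the results. All proofs are in the Supplementary Material.

### 1.1 Related Work

To our knowledge, no earlier distribution-independent monotone algorithm applies to a class that lacks an inverse polynomial margin embedding. Nor are we aware of a superpolynomial lower bound for monotone evolution, with quadratic loss, of a class learnable from statistical queries.

#### 1.1.1 Monotone Evolution

Michael (2012) used quadratic loss to evolve decision lists under the uniform distribution. Feldman (2009) showed that a nonlinear loss gives access to statistics that do not involve the label. Kanade et al. (2010) defined strict monotonicity and related it to drifting targets. They also showed, for Boolean loss, that the drop in performance in the general simulation can be limited to any inverse polynomial. Our clipped updates of the mean come from Feldman (2011, 2012). Our passage from improving neighborhoods to evolution follows Feldman (2012) and Kanade et al. (2010).

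For Boolean loss, Feldman (2008) proved that halfspaces and decision lists are not evolvable distribution-independently, using the discrepancy bounds of Sherstov (2008) and Buhrman et al. (2007). That argument does not apply to quadratic loss.

#### 1.1.2 Rescaling, Scoring Rules, and Spherical Sampling

Rescaling is the standard way to obtain logarithmic dependence on the margin (Blum et al., 1998; Dunagan and Vempala, 2008). We use a regularized form of the objective behind the scatter estimator of Tyler (1987) and the transform of Forster (2002), which Diakonikolas et al. (2021) applied to learning halfspaces. What is new is that the objective is expressed as output variance, so that selection optimizes it.

Theorem 2 combines the logarithmic score (Good, 1952) with multiplicative updates of a reference distribution, as in Hardt and Rothblum (2010) and Feldman (2017). The sampling estimate behind Theorem 3 adapts the hypercontractive method of Klartag and Regev (2011).

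### 1.2 Notation

For a finite measure $M$, write $M(\psi)=\int\psi\,dM$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The indicator of a set $H$ is $\mathbf 1_H$, and $\operatorname{clip}(a)=\max\{-1,\min\{1,a\}\}$. All sets and functions are assumed measurable. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Evolution at the Population and Sample Levels

We first describe hypotheses and mutations in terms of the true loss. We then describe selection from samples.

### 2.1 Population Model

An *instance* consists of a target $f:\mathcal X\to\{-1,1\}$ and a distribution $D$ on $\mathcal X$. A *representation class* $R$ is a nonempty set of descriptions. Each $r\in R$ computes a hypothesis with outputs in $[-1,1]$, and different descriptions may compute the same hypothesis. The loss is
$$L(r)=\mathbb E\,(f(x)-r(x))^2\in[0,4],$$
where the expectation is over $x\sim D$ and the coins of $r$, which are fresh at each evaluation. We call $R$ *deterministic* if its hypotheses use no coins. The performance measure in earlier work is $1-L/2$.

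#### 2.1.1 One-Coin Hypotheses

Given $\mu:\mathcal X\to[-1,1]$ and $\kappa:\mathcal X\to[0,1/4]$, put $v=1-\mu^2$ and
$$r(x)=\mu(x)+\xi\sqrt{\kappa(x)}\,v(x),$$
where $\xi$ is a uniform random sign. Then $|r|\le|\mu|+(1-\mu^2)/2\le1$, and the loss is
$$L(\mu,\kappa)=\mathbb E(f-\mu)^2+\mathbb E[\kappa v^2].\tag{1}$$

#### 2.1.2 Mutations for Halfspaces

Fix $d\ge2$ and $\gamma\in(0,1]$, and let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $\mathcal A$ be the set of rational $d\times d$ matrices with $\det A=1$ and $\|A\|_F\le4\sqrt d/\gamma$. With $K=\ln(32/\gamma^4)$, define
$$Q_A(x)=\|Ax\|^2+\gamma^2\|A\|_F^2,\qquad \kappa_A(x)=\frac1{4K}\ln\frac{Q_A(x)}{d\gamma^2},\qquad z_A(x)=\frac{Ax}{\sqrt{Q_A(x)}}.$$
Since $\det A=1$ forces $\|A\|_F^2\ge d$, we have $d\gamma^2\le Q_A\le32d/\gamma^2$. Hence $0\le\kappa_A\le1/4$. Also $\|z_A\|\le1$.

A description is a pair $(\mu,A)$, and it computes the one-coin hypothesis $(\mu,\kappa_A)$. For accuracy $\epsilon\in(0,1)$, let $\eta=\epsilon^2/(512d^2)$ and $\alpha=1/(8d^2)$. The *neighbors* of $(\mu,A)$ arise from one of the following moves.

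1. **Shrink:** replace $\mu$ by $(1-\eta)\mu$.
2. **Add a feature:** replace $\mu$ by $\operatorname{clip}(\mu\pm\eta z_{A,i})$ for a coordinate $i$.
3. **Reset:** replace $A$ by the identity $I$.
4. **Rescale:** replace $A$ by $UA$, provided $UA\in\mathcal A$. Here, for some $i\ne j$, either $U=I\pm\alpha e_ie_j^\top$, or $U$ is diagonal with $U_{ii}=1-\alpha$, $U_{jj}=(1-\alpha)^{-1}$ and ones elsewhere on the diagonal.

There are at most $3d^2$ neighbors. The function $\mu$ is stored as a finite list of moves of types 1 and 2, applied to the zero function. We allow any rational step sizes in $(0,1)$ and any matrices from $\mathcal A$ in this list. The resulting class $R_{d,\gamma}$ therefore does not depend on $\epsilon$.

### 2.2 Sample-Level Model

A *mutator* maps $(r,\epsilon)$ to a random element of $R$, with no access to the instance. A generation has a pool size $p$, a sample size $s$ and a tolerance $t\in(0,1]$.

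Given the parent $r$, draw $p$ independent candidates from the mutator. Compute the empirical loss $\widehat L$ of the parent and of each candidate on $s$ examples. The examples may be shared, as in Kanade et al. (2010), or drawn separately for each hypothesis. A candidate $\phi$ is *beneficial* if $\widehat L(\phi)\le\widehat L(r)-t$, and *neutral* if $|\widehat L(\phi)-\widehat L(r)|<t$.

The first beneficial candidate survives. If there is none, the first neutral candidate survives. If there is neither, the run fails. By exchangeability, this is the usual rule of choosing in proportion to frequency in the pool.

A run $r_0,\dots,r_g$ is a *monotone success* if
$$L(r_g)<\epsilon\quad\text{and}\quad L(r_i)\le L(r_0)\ \text{ for all }i.$$
It is a *strict success* if, in addition, the loss never increases, and it falls by at least $t/2$ in every generation that starts with loss at least $\epsilon$.

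A class *evolves (strictly) monotonically* if some $R$ and mutator give a monotone (strict) success with probability at least $1-\epsilon$. This is required for every target in the class, every $D$, every $\epsilon$ and every $r_0\in R$, with $p,s,g,1/t$ polynomial in the problem size and $1/\epsilon$. Running time is also allowed to depend polynomially on the length of $r_0$.

## 3 Theoretical Results

Section 3.1 gives the guarantees for one-coin hypotheses. Section 3.2 shows that deterministic hypotheses cannot match them.

### 3.1 Strictly Monotone Evolution with One Coin

**Condition 1.** There is a unit vector $w$ such that $f(x)\,w^\top x\ge\gamma$ for $D$-almost every $x$.

**Theorem 1.** *Assume Condition 1. Every $r\in R_{d,\gamma}$ with $L(r)\ge\epsilon$ has a neighbor $r'$ with*
$$L(r')\le L(r)-\frac{\epsilon^4}{2^{17}d^4\ln(32/\gamma^4)}.\tag{2}$$
*Consequently, there is a mutator that, from every $r_0\in R_{d,\gamma}$, achieves a strict success with probability at least $1-\epsilon$ in $O(d^4\epsilon^{-4}\ln(2/\gamma))$ generations. The quantities $p$, $s$, $1/t$ and the running time are polynomial in $d$, $1/\epsilon$ and $\ln(2/\gamma)$.*

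Every halfspace on $\{0,1\}^n$ has an integer representation with weights $2^{O(n\log n)}$ and no point on the separating hyperplane (Muroga, 1971). After the map $x\mapsto(x,1)/\sqrt{n+1}$, it satisfies Condition 1 for every $D$, with $\ln(1/\gamma)=O(n\log n)$. Thus all halfspaces on the cube, and in particular all decision lists, evolve strictly monotonically in polynomial time.

The construction extends beyond halfspaces. A *statistical query* of tolerance $\tau\in(0,1]$ is a function $\chi:\mathcal X\times\{-1,1\}\to[-1,1]$. A valid answer is any number within $\tau$ of $\mathbb E\chi(x,f(x))$.

**Theorem 2.** *Let $\mathcal C$ be a class on $\{0,1\}^n$. Suppose a learner makes at most $q$ queries of tolerance $\tau$ and, for every $f\in\mathcal C$, every $D$ and every valid oracle, outputs a classifier of error at most $1/4$ with probability at least $2/3$. Then $\mathcal C$ evolves strictly monotonically using a class of one-coin hypotheses that does not depend on $\epsilon$. The quantities $p,s,g,1/t$ are polynomial in $n,q,1/\tau,1/\epsilon$.*

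**Remark 1.** Theorem 2 does not bound computation time, because its mutator evaluates sums over the cube. We do not determine which classes beyond halfspaces admit an efficient version.

### 3.2 Lower Bound for Deterministic Hypotheses

The lower bound uses only one property of selection: it rarely notices a very small change.

**Condition 2.** Given the past, the parent $r$ and the pool, each candidate $\phi$ is declared neutral with probability at least $1-8D(|\phi-r|)/t-\zeta$.

With a shared sample, Condition 2 holds for deterministic hypotheses with $\zeta=0$, whatever the sample size. Indeed, $|(f-\phi)^2-(f-r)^2|\le4|\phi-r|$, and Markov's inequality applies.

With separate samples, it holds with $\zeta=2e^{-st^2/128}$. To see this, note that the condition is vacuous unless $8D(|\phi-r|)<t$. In that case $|L(\phi)-L(r)|<t/2$, and Hoeffding's inequality applies.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ and $\exp(-cd^{1/3})\le\gamma\le1/d$. Take any deterministic class $R$ on the sphere $S^{d-1}$, any mutator, and selection satisfying Condition 2. Then there are $r_0\in R$, an affine halfspace $f$, and a distribution $D$ supported at distance at least $\gamma$ from its hyperplane, such that for $\epsilon=1/10$,*
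$$\mathbb P(\text{monotone success})\le pg\left(\frac{C\gamma^{1/12}}t+\zeta\right).\tag{3}$$
*The same statement holds for halfspaces on $\{0,1\}^n$ with $\gamma^{1/12}$ replaced by $2^{-\Omega(n^{1/4})}$.*

After a constant coordinate is appended and the points are normalized, these instances satisfy Condition 1 with margin $\gamma/2$. Theorems 1 and 3 therefore give an exponential separation on the same family of instances. In Theorem 3, the class $R$ may be designed for the given accuracy, and the mutator may use unlimited computation.

**Remark 2.** With separate samples, (3) is informative once $s\ge128t^{-2}\ln(20pg)$. This is the usual regime in which empirical losses are reliable, and it includes the sample sizes used for Theorems 1 and 2 at $\epsilon=1/10$. We make no claim about smaller separate samples.

One might expect Theorem 3 to follow from the lack of a large-margin embedding alone. It does not. Every embedding of decision lists has margin $2^{-\Omega(n^{1/3})}$ (Buhrman et al., 2007; Linial and Shraibman, 2009), yet the analogue of Theorem 3 fails for them.

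**Example 1.** For every $n$ and $\epsilon$, there are a deterministic class $R$, depending on $\epsilon$, and a polynomial-time mutator with the following property. For every decision list on $\{0,1\}^n$, every $D$ and every $r_0\in R$, the run is a strict success with probability at least $1-\epsilon$. It uses $O(n^2/\epsilon^2)$ generations and polynomial $p,s,1/t$.

---

# Supplementary Material

Section A proves the theorems and Example 1. Each lemma is stated where it is first needed and proved in Section B.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

The first lemma reduces the sample-level claim to a statement about the true loss.

**Lemma 1.** *Suppose a random proposal $N(r)\in R$, drawn without access to the instance, satisfies*
$$\mathbb P\{L(N(r))\le L(r)-\Delta\}\ge1/m\quad\text{whenever }L(r)\ge\epsilon,$$
*where $0<\Delta\le1$. Then some mutator gives a strict success from every $r_0$ with probability at least $1-\epsilon$. It has $t=\Delta/2$ and $g=O(1/\Delta)$, and $p,s$ are polynomial in $m,1/\Delta,1/\epsilon$.*

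For a one-coin hypothesis, define
$$W=\mathbb Ev^2,\qquad \Gamma=2(f-\mu)+4\kappa\mu v,\qquad G(\psi)=\mathbb E[\Gamma\psi].$$
When $W>0$, let $D_W$ be the probability measure $v^2D/W$. By (1),
$$L(\mu,\kappa')-L(\mu,\kappa)=W\,D_W(\kappa'-\kappa).\tag{A.1}$$

**Lemma 2.** *For every one-coin hypothesis, the following hold.*

*(a) If $|\psi|\le1$, $\eta>0$ and $G(\psi)\ge4\eta$, then $L(\operatorname{clip}(\mu+\eta\psi),\kappa)\le L(\mu,\kappa)-2\eta^2$.*

*(b) If $L(\mu,\kappa)\ge\epsilon$ and $W\le\epsilon^2/16$, then $G(-\mu)\ge\epsilon/2$.*

*(c) Pointwise, $f\Gamma\ge v^2/2$.*

Fix $(\mu,A)$ with loss at least $\epsilon$, and let $\Delta=2\eta^2/K$. This is the gain claimed in (2), and $K>1$.

If $W\le\epsilon^2/16$, the shrink move gains $2\eta^2$ by Lemma 2(a,b). We may therefore assume $W>\epsilon^2/16$, which gives $W\alpha^2/K\ge\Delta$. Define
$$\Sigma=\mathbb E_{x\sim D_W}\frac{Axx^\top A^\top+\gamma^2AA^\top}{Q_A(x)}.$$
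This matrix is positive semidefinite with trace one. There are three cases.

**Case 1: $\|A\|_F>2\sqrt d/\gamma$.** Then $Q_A>4d$ and $Q_I\le2d$ everywhere. By (A.1), the reset move gains at least $W\ln2/(4K)\ge W\alpha^2/K$.

**Case 2: $\|A\|_F\le2\sqrt d/\gamma$, and for some $i\ne j$, either $|\Sigma_{ij}|\ge4\alpha$ or $\Sigma_{ii}-\Sigma_{jj}\ge4\alpha$.** Each rescaling matrix $U$ has determinant one and operator norm at most two, so $UA\in\mathcal A$. We have
$$Q_{UA}(x)=\operatorname{tr}\big(U^\top U(Axx^\top A^\top+\gamma^2AA^\top)\big).$$
Since $\ln a\le a-1$, it follows that
$$D_W\big(\ln(Q_{UA}/Q_A)\big)\le\operatorname{tr}(U^\top U\Sigma)-1.\tag{A.2}$$

For $U=I\pm\alpha e_ie_j^\top$, the right side equals $\pm2\alpha\Sigma_{ij}+\alpha^2\Sigma_{jj}$. For the diagonal move, it is at most $-2\alpha(\Sigma_{ii}-\Sigma_{jj})+4\alpha^2$, because $(1-\alpha)^{-2}\le1+2\alpha+4\alpha^2$ for $\alpha\le1/8$. Some rescaling move thus makes (A.2) at most $-4\alpha^2$. By (A.1), it gains at least $W\alpha^2/K$.

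**Case 3: neither of the above.** The diagonal entries of $\Sigma$ average $1/d$. Hence every entry of $\Sigma-I/d$ has absolute value at most $4\alpha=1/(2d^2)$, and so $\Sigma\succeq I/(2d)$.

Let $w$ be as in Condition 1, and put $a=1/\|A^{-\top}w\|$ and $u=aA^{-\top}w$. Then $\|u\|=1$ and $u^\top z_A=a\,w^\top x/\sqrt{Q_A}$. In particular, $f\,u^\top z_A=|u^\top z_A|$ almost surely. Condition 1 also gives
$$\frac1{2d}\le u^\top\Sigma u=a^2D_W\!\left(\frac{(w^\top x)^2+\gamma^2}{Q_A}\right)\le2D_W\big((u^\top z_A)^2\big)\le2D_W(|u^\top z_A|).$$
By Lemma 2(c),
$$G(u^\top z_A)\ge\tfrac12\,\mathbb E\big[v^2|u^\top z_A|\big]\ge\frac W{8d}.$$
Since $G$ is linear, some coordinate satisfies
$$|G(z_{A,i})|\ge\frac W{8d^{3/2}}\ge\frac{\epsilon^2}{128d^2}=4\eta.$$
By Lemma 2(a), adding this feature with the appropriate sign gains $2\eta^2$. This proves (2).

Now apply Lemma 1 with a uniformly random neighbor and $m=3d^2$.

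It remains to bound the running time, for which we may take $\epsilon$ and $\gamma$ to be powers of two. Written over a common denominator, the entries of $A$ grow by $O(\log d)$ bits per generation. The list for $\mu$ grows by at most one item per generation. Each listed move is 1-Lipschitz in the previous value of $\mu(x)$, so numerical errors only add. Outputs can therefore be computed to any requested number of digits in polynomial time. ∎

### A.2 Proof of Theorem 2

In this proof, put
$$\alpha=\tau/5,\qquad\lambda=\alpha^2/8,\qquad K=\ln(2^n/\lambda),\qquad\eta=\alpha\epsilon^2/64.$$
A description is a pair $(\mu,\pi)$, where $\pi$ is a distribution on the cube with $\pi(x)\ge\lambda2^{-n}$ for all $x$. It computes the one-coin hypothesis with
$$\kappa_\pi(x)=\frac\alpha{4K}\ln\frac1{\pi(x)}\in[0,\alpha/4].$$

To form a proposal, simulate the learner with fresh coins. Following Bshouty and Feldman (2002), write its $j$th query as $\chi_j(x,y)=a_j(x)+y\,b_j(x)$ with $|a_j|,|b_j|\le1$. Answer it with $\pi(a_j)$. Let $h$ be the output classifier, with $h\equiv1$ if there is no output after $q$ queries. Put $\mathcal T=\{1,h\}\cup\{a_j,b_j\}_j$.

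The proposal is uniform on the following list of at most $12q+13$ moves:

- $\mu\mapsto(1-\eta)\mu$;
- $\mu\mapsto\operatorname{clip}(\mu\pm\eta v\psi)$, for $\psi\in\mathcal T\cup\mu\mathcal T$;
- $\pi\mapsto\pi'=(1-\lambda)\,\pi e^{\pm\alpha\psi}/\pi(e^{\pm\alpha\psi})+\lambda2^{-n}$, for $\psi\in\mathcal T$.

Suppose the loss is at least $\epsilon$. We show that, with probability at least $2/3$, some listed move gains $\Delta=\alpha^3\epsilon^4/(2048K)$. Note that $\Delta\le2\eta^2$.

By Lemma 2(a,b), we may again assume $W>\epsilon^2/16$. Define
$$c(\psi)=\mathbb E[(f-\mu)v\psi]/W.$$

**Case 1: $|D_W(\psi)-\pi(\psi)|\ge\alpha$ for some $\psi\in\mathcal T$.** By symmetry, suppose the difference is positive. Hoeffding's lemma gives $\ln\pi(e^{\alpha\psi})\le\alpha\pi(\psi)+\alpha^2/2$. The update with the plus sign therefore satisfies
$$D_W\big(\ln(\pi'/\pi)\big)\ge\ln(1-\lambda)+\alpha^2-\alpha^2/2\ge\alpha^2/4.$$
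By (A.1), it gains at least $W\alpha^3/(16K)\ge\Delta$.

**Case 2: $|c(\psi)|\ge\alpha$ for some $\psi\in\mathcal T\cup\mu\mathcal T$.** Since $4\kappa_\pi\le\alpha$,
$$|G(v\psi)|\ge2W|c(\psi)|-\alpha W\ge\alpha W\ge4\eta.$$
Lemma 2(a) gives a gain of $2\eta^2$.

**Case 3: neither of the above.** Consider the nonnegative measure $\widetilde D=v(1-f\mu)D/W$. The identities $f(1-f\mu)=f-\mu$ and $1-f\mu=v-\mu(f-\mu)$ give
$$\widetilde D(f\psi)=c(\psi),\qquad\widetilde D(\psi)=D_W(\psi)-c(\mu\psi).$$
Hence $|\widetilde D(1)-1|<\alpha$, and for every $\psi\in\mathcal T$,
$$|\widetilde D(f\psi)|<\alpha,\qquad|\widetilde D(\psi)-\pi(\psi)|<2\alpha.$$

Let $D'=\widetilde D/\widetilde D(1)$. Normalizing changes the integral of a $[-1,1]$-valued function by at most $\alpha$. Every simulated answer is therefore within $4\alpha\le\tau$ of its true value for the instance $(f,D')$. Moreover, $D'(fh)\le2\alpha<1/2$, so $h$ has error greater than $1/4$ on that instance.

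The distribution $D'$ does not depend on the learner's coins. Consider the oracle for $(f,D')$ that returns $\pi(a_j)$ whenever this answer is valid, and the exact value otherwise. In Case 3, the learner fails against this valid oracle. Thus Case 3 has probability at most $1/3$.

Lemma 1 with $m=18q+20$ completes the proof. ∎

### A.3 Proof of Theorem 3

We construct a starting point at which, for a random instance, each fixed candidate is almost always either harmful or too close to be noticed. The next lemma shows that neutral mutations cannot escape such a point.

**Lemma 3.** *Assume Condition 2. Fix $r\in\mathcal I\subseteq R$, and let $(f,D)$ be a random instance. Call $\phi\in R$ regular for the instance if one of the following holds:*

- *$\phi\in\mathcal I$, $D(|\phi-r|)\le\omega$, and $L(\phi)\ge\epsilon$;*
- *$\phi\notin\mathcal I$ and $L(\phi)>L(r)$.*

*Suppose each fixed $\phi$ is regular with probability at least $1-\delta'$. Then the probability of a monotone success from $r$, averaged over the instance, is at most $(pg+1)\delta'+pg(16\omega/t+\zeta)$.*

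Let $\nu$ be the uniform distribution on $S^{d-1}$, and put
$$b=d^{-1/3},\qquad\delta=\gamma^{1/2},\qquad\rho=\delta^{1/3}.$$
The hypothesis on $\gamma$ implies $cd^{1/3}\ge\ln d$. By taking $c$ small, we may therefore assume that $d$ exceeds, and $\rho$ is below, any fixed positive constant.

Draw $\theta\sim\nu$, and let $f(x)=\operatorname{sign}(b-\theta^\top x)$. Define three measures:

- $P$ is $\nu$ restricted to $\{\theta^\top x\le b-\gamma\}$;
- $B^+$ is the uniform distribution on the slice $\{\theta^\top x=b-\gamma\}$;
- $B^-$ is the uniform distribution on the slice $\{\theta^\top x=b+\gamma\}$.

The label is $+1$ under $P$ and $B^+$, and $-1$ under $B^-$. All three measures respect the required margin.

**Lemma 4.** *For each fixed $\psi:S^{d-1}\to[0,1]$, with probability at least $1-24\delta$ over $\theta$,*
$$|P(\psi)-\nu(\psi)|\le\delta,\qquad|B^+(\psi)-B^-(\psi)|\le\delta,$$
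$$\tfrac12\nu(\psi)-\delta\le B^-(\psi)\le\tfrac32\nu(\psi)+2\delta.$$

Let $r\in R$ and $H\subseteq S^{d-1}$ be chosen independently of $\theta$. Define
$$M=\mathbf 1_H\Big(\frac{1+r}2B^++\frac{1-r}2B^-\Big),\qquad V(\phi)=\nu\big(\mathbf 1_H(\phi-r)^2\big).$$
The weights in $M$ are chosen for the identity
$$\frac{1+r}2(1-\phi)^2+\frac{1-r}2(1+\phi)^2=1-r^2+(\phi-r)^2.$$

Fix $\phi\in R$. We apply Lemma 4 to a bounded number of test functions. Each is $\mathbf 1_H$ times a fixed polynomial in $r$ and $\phi$ that is nonnegative on $[-1,1]^2$. We first replace $B^+$ by $B^-$, then use the identity, and then compare $B^-$ with $\nu$. With probability $1-O(\delta)$, this gives
$$M(1)=B^-(H)+O(\delta),\qquad M\big((f-r)^2\big)=B^-\big(\mathbf 1_H(1-r^2)\big)+O(\delta),\tag{A.3}$$
$$M\big((f-\phi)^2-(f-r)^2\big)\ge\tfrac12V(\phi)-O(\delta),\tag{A.4}$$
$$M\big((\phi-r)^2\big)\le\tfrac32V(\phi)+O(\delta).\tag{A.5}$$
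All estimates below refer to this event, on which we also require the conclusions of Lemma 4 for the integrals against $P$ that appear. If a measure to be normalized has mass zero, we take $D=B^+$.

**Case 1: some $r\in R$ has $\nu\{|r|\le1/2\}\ge\rho$.** Start from this $r$, and put
$$H=\{|r|\le1/2\},\qquad D=M/M(1),\qquad\mathcal I=\{\phi:V(\phi)\le\rho^2\}.$$
Recall that $\delta=\rho^3$. Lemma 4 and (A.3) give $M(1)\ge\rho/3$ and $L(r)\ge3/4-O(\rho^2)$.

If $\phi\notin\mathcal I$, then (A.4) gives $L(\phi)>L(r)$. If $\phi\in\mathcal I$, then (A.5) gives $D((\phi-r)^2)=O(\rho)$. Hence $D(|\phi-r|)=O(\sqrt\rho)$, and $L(\phi)\ge L(r)-O(\sqrt\rho)\ge1/10$.

**Case 2: every $\phi\in R$ has $\nu\{|\phi|\le1/2\}<\rho$.** Negating all hypotheses and the target preserves all losses. We may thus assume that some member of $R$ is below $-1/2$ on a set of measure at least $(1-\rho)/2$.

Here a mutation could improve the loss merely by becoming less confident. We choose a starting point at which this possibility is nearly exhausted. Define
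$$J(\phi)=\nu\Big(\mathbf 1_{\{\phi<-1/2\}}\big(5-(1-\phi)^2\big)\Big).$$
Choose $r\in R$ with $J(r)\ge\sup_RJ-\rho$, and put $H=\{r<-1/2\}$. On $\{\phi<-1/2\}$, the integrand lies in $[1,11/4]$. Consequently,
$$\nu(H)\ge\frac4{11}\Big(\frac{1-\rho}2-\rho\Big)\ge\frac16.$$

Take any $\phi\in R$. At a point of $H$ where $\phi\ge-1/2$, either $|\phi|\le1/2$ or $(\phi-r)^2>1$. Such points have total measure at most $\rho+V(\phi)$. Since $1\le5-(1-\phi)^2\le5$ everywhere,
$$\nu\Big(\mathbf 1_H\big(5-(1-\phi)^2\big)\Big)\le J(\phi)+5\rho+5V(\phi)\le J(r)+6\rho+5V(\phi).$$
Equivalently,
$$\nu\Big(\mathbf 1_H\big((1-\phi)^2-(1-r)^2\big)\Big)\ge-6\rho-5V(\phi).\tag{A.6}$$

Now put
$$D=(\mathbf 1_HP+12M)/Z,\qquad\mathcal I=\{\phi:V(\phi)\le7\rho\},$$
where $Z$ normalizes $D$. Lemma 4 and (A.3) give $1/7\le Z\le20\nu(H)$. Under $\mathbf 1_HP$ we have $(f-r)^2>9/4$, so
$$L(r)\ge\frac{9(\nu(H)-\delta)}{80\,\nu(H)}\ge0.11.$$
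By Lemma 4, (A.4) and (A.6),
$$Z\big(L(\phi)-L(r)\big)\ge-6\rho-5V(\phi)+6V(\phi)-O(\delta).$$
This is positive when $\phi\notin\mathcal I$. When $\phi\in\mathcal I$, the inequality $P\le\nu$ and (A.5) give $D((\phi-r)^2)=O(\rho)$. As before, $D(|\phi-r|)=O(\sqrt\rho)$ and $L(\phi)\ge1/10$.

**Conclusion.** In both cases, $r$ and $\mathcal I$ do not depend on $\theta$. Lemma 3 applies with $\delta'=O(\delta)$ and $\omega=O(\sqrt\rho)=O(\gamma^{1/12})$. Hence (3) holds on average over $\theta$, and therefore for some $\theta$.

**The cube.** We may assume that $n$ is large. Take $\gamma=\exp(-cd^{1/3})$. Round each coordinate of $x\in S^{d-1}$ to a binary grid of mesh less than $\gamma/\sqrt d$. This encodes $x$ as a string $e(x)$ of $O(d^{4/3})$ bits. We choose $d=\Theta(n^{3/4})$ so that at most $n$ bits are used, and pad with zeros.

The rounded point is an affine function of $e(x)$ and lies at distance less than $\gamma$ from $x$. So there is a halfspace $f'$ on the cube with $f'\circ e=f$ on the support of $D$. Given a class $R$ on the cube, apply the argument above to the hypotheses $r\circ e$. The run on $f'$ and the image of $D$ has the same law as the run on $(f,D)$. Since $\gamma=2^{-\Omega(n^{1/4})}$, the claim follows. ∎

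### A.4 Proof of Example 1

A decision list is a sequence of literals with labels. It returns the label of the first satisfied literal, or a default label if none is satisfied.

Put $a=\epsilon/(400n)$. A description is a pair $(h,B)$, where $h$ is a circuit with values in $\{-1,1\}$ and $B$ is a subcube. If $B$ fixes $k$ coordinates, let $w_B=(1+1/n)^k\in[1,e]$. The hypothesis is
$$r=h\,(1-aw_B\mathbf 1_B).$$
A *half* of $B$ is obtained by fixing one more coordinate. There are $O(n)$ moves: replace $B$ by the whole cube $\mathcal X$, replace $B$ by a half, or overwrite $h$ with a constant on $B$ or on a half of $B$.

Write $E(S)=D(S\cap\{h\ne f\})$. Direct expansion gives
$$L(r)=4E(\mathcal X)-4aw_BE(B)+a^2w_B^2D(B),$$
and the last term lies in $[0,8a^2]$. Suppose $L(r)\ge\epsilon$, so that $E(\mathcal X)\ge\epsilon/5$. We find a move that gains at least $8a^2$.

If $E(B)\le E(\mathcal X)/6$, replacing $B$ by $\mathcal X$ gains at least $2aE(\mathcal X)-8a^2\ge8a^2$.

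Otherwise $E(B)\ge\epsilon/30$. The target is constant on some set $B'$ that is either $B$ or a half of $B$. To see this, consider the first literal in the list that is not identically false on $B$; if there is none, the default label applies on all of $B$.

If $E(B')\ge E(B)/(4n)$, correcting $h$ on $B'$ gains
$$4(1-aw_B)E(B')\ge\frac\epsilon{60n}\ge8a^2.$$
If not, $B'$ is a half of $B$. Since $(1+\frac1n)(1-\frac1{4n})\ge1+\frac1{2n}$, replacing $B$ by $B\setminus B'$ gains at least
$$\frac{2aE(B)}n-8a^2\ge\frac{a\epsilon}{15n}-8a^2\ge8a^2.$$
Lemma 1 with a uniformly random move completes the proof. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

Set
$$g=\lceil16/\Delta\rceil+1,\qquad\beta=\frac\epsilon{3g},\qquad p=\Big\lceil\frac m\beta\ln\frac1\beta\Big\rceil,\qquad s=\Big\lceil\frac{128}{t^2}\ln\frac{2(p+1)}\beta\Big\rceil.$$
The mutator returns a fresh proposal $N(r)$ with probability $\beta$, and returns $r$ otherwise. In any generation, each of the following fails with probability at most $\beta$:

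1. The first candidate is the parent.
2. If the parent has loss at least $\epsilon$, some candidate gains at least $\Delta$.
3. All $p+1$ empirical losses are within $t/4$ of the true losses.

The second bound follows from $(1-\beta/m)^p\le\beta$. The third follows from Hoeffding's inequality and a union bound. With probability at least $1-\epsilon$, all three statements hold in every generation.

On that event, a candidate that gains $\Delta=2t$ is beneficial, and every beneficial candidate gains at least $t/2$. If there is no beneficial candidate, the parent survives. So the loss never increases, and it falls by at least $\Delta/4$ in each generation that starts with loss at least $\epsilon$. Since $g\Delta/4>4$, the final loss is below $\epsilon$. ∎

### B.2 Proof of Lemma 2

For (a), fix $x$ and define, for $a\in\mathbb R$,
$$\ell(a)=(f(x)-a)^2+\kappa(x)\max\{1-a^2,0\}^2.$$
This function is continuously differentiable, and $\ell'(\mu(x))=-\Gamma(x)$. Away from $\pm1$, its second derivative is at most $2+8\kappa\le4$. Also, $\ell(\operatorname{clip}(a))\le\ell(a)$. Therefore
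$$L(\operatorname{clip}(\mu+\eta\psi),\kappa)\le L(\mu,\kappa)-\eta G(\psi)+2\eta^2,$$
which proves (a).

For (b), use $2\mu^2-2f\mu=(f-\mu)^2-v$ and $\kappa(v+4\mu^2)\le1$ to obtain
$$G(-\mu)=L(\mu,\kappa)-\mathbb E\big[v\,(1+\kappa(v+4\mu^2))\big]\ge\epsilon-2\mathbb Ev\ge\epsilon-2\sqrt W\ge\epsilon/2.$$

For (c), put $a=f\mu$. Since $a(1+a)\ge-1/4$ and $v^2\le v\le2(1-a)$,
$$f\Gamma=2(1-a)\big(1+2\kappa a(1+a)\big)\ge\tfrac74(1-a)\ge v^2/2.\qquad∎$$

### B.3 Proof of Lemma 3

Define an auxiliary chain that starts at $r$. In each generation it draws a pool from the mutator and moves to the first candidate in $\mathcal I$, staying put if there is none. This chain and all its pools are independent of the instance. Hence $r$ and all $pg$ candidates are regular, except with probability $(pg+1)\delta'$.

Couple the real run to this chain by using the same pools for as long as their histories agree. A regular parent in $\mathcal I$ and a regular candidate in $\mathcal I$ are within $2\omega$ of each other in $L_1(D)$. By Condition 2, every such candidate is declared neutral during the coupled period, except with probability $pg(16\omega/t+\zeta)$.

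Exclude both exceptional events, and suppose the real run is a monotone success. Consider a generation in which the histories still agree. The survivor has loss at most $L(r)$, so regularity places it in $\mathcal I$. It is therefore neutral, and so it must be the first neutral candidate. Every candidate in $\mathcal I$ is neutral, so the survivor is the first candidate in $\mathcal I$. The histories thus continue to agree.

By induction, $r_g$ is a regular member of $\mathcal I$. Then $L(r_g)\ge\epsilon$, which contradicts success. ∎

### B.4 Proof of Lemma 4

We use three standard facts.

- **Caps** (Ball, 1997). For $0\le a<1$, we have $\nu\{x:\theta^\top x\ge a\}\le e^{-da^2/2}$.
- **Slice averages** (the Funk–Hecke and Laplace formulas; Atkinson and Han, 2012, Chapter 2). Let $T_a\psi(\theta)$ be the average of $\psi$ over $\{\theta^\top x=a\}$. Then $T_a$ multiplies spherical harmonics of degree $j$ by
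$$\lambda_j(a)=\mathbb EZ_a^j,\qquad Z_a=a+\mathrm i\sqrt{1-a^2}\,Y,$$
where $Y$ is one coordinate of a uniform point on $S^{d-2}$.
- **Hypercontractivity** (Beckner, 1992). A spherical harmonic $F$ of degree $j$ satisfies $\|F\|_{L_k(\nu)}\le(k-1)^{j/2}\|F\|_{L_2(\nu)}$ for $k\ge2$.

Since $d$ is large and $\gamma\le1/d$, we have $b/2\le b-\gamma<b+\gamma\le2b\le1/2$.

**First assertion.** The measure $\nu-P$ has mass at most $e^{-d^{1/3}/8}$. This is at most $\delta$ when $c\le1/4$.

**Second assertion.** For $|a|\le1/2$,
$$|\partial_aZ_a|\le2,\qquad1-|Z_a|^2=(1-a^2)(1-Y^2).$$
Also, $ju^{j-1}\le2/(1-u^2)$ for $0\le u<1$. The variable $1-Y^2$ has the $\mathrm{Beta}(\frac{d-2}2,\frac12)$ law, so $\mathbb E(1-Y^2)^{-1}=(d-3)/(d-4)\le2$.

Together these give $|\lambda_j'(a)|\le11$ for every $j$. By Parseval's identity,
$$\|T_{b-\gamma}\psi-T_{b+\gamma}\psi\|_{L_2(\nu)}\le22\gamma=22\delta^2.$$
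By Markov's inequality, the second assertion fails with probability at most $22\delta$.

**Third assertion.** Put $a=b+\gamma$ and $k=\lceil\ln(1/\delta)\rceil$, so that $2\le k\le cd^{1/3}$.

Let $u:S^{d-1}\to[0,1]$ have $\nu(u)\ge\delta$, and let $u_j$ be its component of degree $j$. Hölder's inequality and hypercontractivity give
$$\|u_j\|_2^2=\nu(uu_j)\le\nu(u)^{1-1/k}k^{j/2}\|u_j\|_2.$$
Since $\nu(u)^{-1/k}\le e$, it follows that
$$\|u_j\|_2\le e\,\nu(u)\,k^{j/2}.\tag{B.1}$$

Comparison with Gaussian moments gives $(\mathbb E|Y|^j)^{1/j}\le\sqrt{j/(d-1)}$. As $|Z_a|\le2b+|Y|$, for $1\le j\le k$ and sufficiently small $c$ we obtain
$$|\lambda_j(a)|\le\mathbb E|Z_a|^j\le\Big(2b+\sqrt{k/(d-1)}\Big)^j\le(100k)^{-j}.$$
Since $|Z_a|\le1$, we also have $|\lambda_j(a)|\le\mathbb E|Z_a|^k\le100^{-k}\le\delta/10$ for $j>k$.

Let $u'$ be another $[0,1]$-valued function with mean at least $\delta$. We apply (B.1) to the degrees up to $k$, and the Cauchy–Schwarz inequality to the rest:
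$$\big|\nu(u'\,T_au)-\nu(u')\nu(u)\big|\le\frac{e^2}{99}\nu(u')\nu(u)+\frac\delta{10}\sqrt{\nu(u')\nu(u)}<\frac12\nu(u')\nu(u).$$
Consequently, each of the sets $\{T_au>\frac32\nu(u)\}$ and $\{T_au<\frac12\nu(u)\}$ has measure less than $\delta$. Otherwise its indicator could serve as $u'$ and would violate this inequality.

Finally, take $u=\delta+(1-\delta)\psi$, so that $\psi\le u\le\psi+\delta$. Since $B^-(\psi)=T_a\psi(\theta)$, the third assertion fails with probability at most $2\delta$. A union bound completes the proof. ∎
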